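# The Possible Rates of Convergence of Projected and Extrinsic Means on Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schötz showed that the projected sample mean can converge at virtually any rate when one projects onto a suitably constructed plane curve. For most polynomial rates, his curves are only finitely often differentiable. We ask which rates survive on smooth manifolds of any dimension.

For observations with non-singular covariance, the polynomial rates are exactly $n^{-1/2}$, $n^{-1/6}$, and $n^{-\rho}$ for every rational $\rho\in(0,1/10]$. We also find the exact set of rate exponents for each finite order of smoothness, the exact list for surfaces, and, up to a constant factor, the dimension that a given rate requires.

No purpose-built set is needed: all polynomial rates of smooth manifolds occur for extrinsic means on round spheres embedded by $v\mapsto v^{\otimes 3}$.

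## 1 Introduction

Fix a closed set $\mathcal Q\subseteq\mathbb R^d$ and a square-integrable random vector $Z$ whose expectation $\mu$ has a unique nearest point $m\in\mathcal Q$, the *projected mean*. Let $\bar Z_n$ be the average of $n$ independent copies of $Z$. The *projected sample mean* $m_n$ is a point of $\mathcal Q$ nearest to $\bar Z_n$, chosen by a fixed measurable rule. When $Z$ lives on $\mathcal Q$, one speaks of *extrinsic means* [HL98, BP03]. We measure the speed of convergence by the *rate exponent*
$$\rho:=\sup\{\beta\ge0:\ n^\beta(m_n-m)\text{ is bounded in probability}\}.$$

The classical value is $\rho=1/2$ [HL98, BP05]. Schötz [Sch19] showed that every other value is possible. He obtains the rate $n^{-\gamma/2}$ from $\mu=0$ and the curve with polar radius $1+\frac{\gamma}{1+\gamma}|t|^{1+1/\gamma}$. This curve is smooth only if $1+1/\gamma$ is an even integer, which gives $\rho=\frac12,\frac16,\frac1{10},\frac1{14},\dots$

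Which rates are possible if $\mathcal Q$ is required to be a smooth manifold? One might expect the list for curves to be complete. We show that its first two gaps persist in every dimension, while all later gaps fill up with the rational numbers. The set of positive rate exponents is
$$\mathcal R:=\left\{\tfrac12,\tfrac16\right\}\cup\left(\mathbb Q\cap\left(0,\tfrac1{10}\right]\right).\tag{1}$$
For example, $n^{-1/4}$ and $n^{-1/8}$ are impossible. The rate $n^{-1/12}$ occurs on a convex surface, and $n^{-1/11}$ occurs on a manifold of higher dimension but on no surface.

Slow convergence, known as *smeariness*, has mostly been studied for intrinsic means [HH15, EH19]. The general limit theorems of Eltzner and Huckemann [EH19] and, recently, Nakabayashi [Nak26] take the local shape of the Fréchet function as an input and derive a rate from it. To our knowledge, the set of rates compatible with smoothness has not been determined before.

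### 1.1 Contact Order and Łojasiewicz Exponents

The rate is governed by the order $L$ to which $\mathcal Q$ touches the sphere around $\mu$ through $m$, via $\rho=1/(2L-2)$. This *contact order* is the Łojasiewicz exponent of a nonnegative function at an isolated zero. For real analytic functions, such exponents are rational [BR75], and in two variables they can be computed from Puiseux roots [Kuo74]. For polynomials they are bounded in terms of degree and dimension [Gwo99, Kol99].

We need to know exactly which values occur. The closest earlier results concern the complex case. Płoski [Pło88] showed that the exponents of finite holomorphic maps of $\mathbb C^2$ are $1$ and the numbers $N+c/b$ with integers $0\le c<b<N$, and he bounded the denominators in higher dimensions. See [GKP05, Tei12] for gradient maps. Our list for surfaces is twice Płoski's, and his examples realize it. His restrictions do not apply directly here, since the zero of our function is isolated only among real points.

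### 1.2 The Construction

As in [Sch19], we push a sphere outwards everywhere except at one point. The height of the push is now a polynomial with a narrow valley along a singular curve. For instance, $(y^2-x^3)^2+x^4y^2$ equals $x^7$ on the cusp $y^2=x^3$, and it has contact order $7$.

To reach all rational orders above $6$, we impose quadratic equations on the slopes $y_j/x$ in many variables. They force one slope to be a prescribed fractional power of $x$. This refines the familiar chain of equations in [Kol99, Example 1]. Below order $6$ there is no room for such equations, which explains the gaps.

### 1.3 Outline

Section 2 relates rates to contact orders and states the three main results: Theorem 4 for arbitrary dimension, Theorem 6 for fixed dimension, and Theorem 8 for tensor embeddings of spheres. Section 3 derives consequences and explicit limit laws. Section 4 contains the proofs.

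## 2 Results

For $r\in(1,\infty)$ write $r=j+\alpha$ with $j\in\mathbb N$ and $\alpha\in(0,1]$. Let $\mathcal H^r$ be the class of $\mathcal C^j$-functions whose $j$-th derivatives are locally $\alpha$-Hölder, and set $\mathcal H^\infty:=\mathcal C^\infty$. For integers $r$ we have $\mathcal C^r\subseteq\mathcal H^r$.

**(A0):** Near $m$, the set $\mathcal Q$ is a submanifold of dimension $k\ge1$ and class $\mathcal H^r$. That is, an $\mathcal H^r$-immersion $q$ with $q(0)=m$ maps a neighborhood of $0\in\mathbb R^k$ homeomorphically onto a neighborhood of $m$ in $\mathcal Q$.

**(A1):** With $J:=Dq(0)$, the matrix $\Sigma:=J^\top\operatorname{Cov}(Z)J$ is positive definite.

For a function $F\ge0$ with an isolated zero at the origin, define
$$L(F):=\inf\{\lambda>0:\ F(x)\ge\|x\|^\lambda\text{ for all }x\text{ near }0\},$$
with $\inf\emptyset=\infty$. This number does not change under bi-Lipschitz changes of coordinates, or when $F$ is multiplied by a function bounded away from $0$ and $\infty$. The contact order is $L:=L(F)$ for
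$$F(x):=\tfrac12\|q(x)-\mu\|^2-\tfrac12\|m-\mu\|^2 .$$
Since $\nabla F(0)=0$, we have $L\ge\min(r,2)>1$.

**Lemma 1.** Under **(A0)** and **(A1)**, $\rho=\dfrac1{2(L-1)}$.

Let $\mathcal P_k$ be the set of real polynomials on $\mathbb R^k$ that vanish at $0$ and are positive on a punctured neighborhood of $0$. Put $\mathcal L_k:=\{L(P):P\in\mathcal P_k\}$.

**Proposition 2.** Assume **(A0)**, **(A1)**, and $L<r$. Then $L\in\mathcal L_k$. Moreover, there is a convex function $h:\mathbb R^k\to\mathbb R$ such that
$$n^\rho(m_n-m)\to J\,\nabla h(G),\qquad G\sim\mathcal N(0,\Sigma),$$
in distribution, and the limit is not a point mass.

For the converse, write points of the unit sphere $\mathbb S^k$ as $v=(v_0,\dots,v_k)$, and let $e_0,\dots,e_k$ be the standard basis. Given $\varepsilon>0$ and a function $H\ge0$ on $\mathbb S^k$ that vanishes only at $e_0$, define
$$\mathcal Q_H:=\left\{\sqrt{1+2\varepsilon H(v)}\;v:\ v\in\mathbb S^k\right\}.\tag{2}$$
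For $P\in\mathcal P_k$ we use
$$H(v)=P(v_1,\dots,v_k)+C(1-v_0)^K\tag{3}$$
with an integer $K>L(P)/2$ and a large constant $C$.

**Proposition 3.** For every $L\in\mathcal L_k\cup[r,\infty]$ there is a hypersurface (2) of class $\mathcal H^r$ that has contact order $L$ for $\mu=0$. It carries a distribution with expectation $0$ and non-singular covariance. If $L\in\mathcal L_k$, it can be chosen real analytic and strictly convex.

Thus the possible contact orders in dimension $k$ are exactly $\mathcal L_k\cup[r,\infty]$, for projected and extrinsic means alike. It remains to find the sets $\mathcal L_k$.

**Theorem 4.** We have
$$\bigcup_{k\ge1}\mathcal L_k=\{2,4\}\cup\big(\mathbb Q\cap[6,\infty)\big).$$
Hence, for each $r\in(1,\infty]$, the set of rate exponents that occur under **(A0)** and **(A1)** is exactly
$$\mathcal R\cup\left[0,\frac1{2(r-1)}\right].$$
Every $\rho\in\mathcal R$ is attained, with a central limit theorem, by an extrinsic mean on a strictly convex, real analytic hypersurface.

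**Remark 5** (On assumption **(A1)**). The gaps require noise in all tangent directions. Let $F(x,y)=(y-x^2)^2+x^6$, and let $\mathcal Q$ consist of the points $(\sqrt{1-x^2-y^2+2F},\,x,\,y)$ for $(x,y)$ in a small closed disc. Take $Z=(0,0,Y)$ with $Y$ standard normal. Then $m_n$ minimizes $F-\bar Y_ny$, so $x^4=\max(\bar Y_n,0)/3$ and $y=x^2+\bar Y_n/2$ for small $\bar Y_n$. This gives $\rho=1/8$.

**Theorem 6.**

(i) $\mathcal L_1=\{2,4,6,\dots\}$.

(ii) $\mathcal L_2=\{2\}\cup\{2(N+c/b):\ N,b,c\in\mathbb Z,\ 0\le c<b<N\}$.

(iii) Let $L=2(N+c/b)$ with an integer $N\ge3$ and coprime integers $0<c<b$. The least $k$ with $L\in\mathcal L_k$ satisfies
$$\frac{\log b}{\log(2N)}-1\ \le\ k\ \le\ \frac{4\log b}{\log(N-1)}+5 .$$

**Remark 7** (Fixed dimension). By (ii), the positive rate exponents of smooth surfaces, in any codimension, are
$$\tfrac12,\ \tfrac16,\ \tfrac1{10},\ \tfrac1{12},\ \tfrac1{14},\ \tfrac3{46},\ \tfrac1{16},\ \tfrac3{50},\ \tfrac1{18},\ \dots$$
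By (iii), the dimension needed for a given rate is $1+\log b/\log N$ up to absolute constant factors. In each fixed dimension, the rate exponents accumulate only at $0$. We do not have an exact description of $\mathcal L_k$ for an individual $k\ge3$.

The sets (2) are tailored to the rate. Our last result concerns the standard equivariant embeddings
$$\mathcal V_{k,p}:=\{v^{\otimes p}:v\in\mathbb S^k\}$$
of the sphere ($p$ odd) and of projective space ($p$ even). For observations $V_i^{\otimes p}$, the extrinsic sample mean maximizes $v\mapsto\sum_i\langle v,V_i\rangle^p$. It is the mean direction for $p=1$, the principal axis for $p=2$, and the direction of largest third moment for $p=3$.

**Theorem 8.** Fix $p\in\mathbb N$. Let $\mathcal Q=\mathcal V_{k,p}$ and $Z=V^{\otimes p}$, where $V$ has a positive density on $\mathbb S^k$ and the extrinsic mean is unique. As $k$ and the density vary, the set of rate exponents is $\{1/2\}$ if $p\le2$, and it is $\mathcal R$ if $p\ge3$. Polynomial densities arbitrarily close to the uniform density suffice.

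## 3 Illustration

The problem posed in [Sch19] is to obtain a central limit theorem with a prescribed rate sequence. On smooth manifolds, we can decide it for all sequences of at least polynomial decay.

**Corollary 9.** Let $a_n>0$ with $a_n=O(n^{-\beta})$ for some $\beta>0$. The following are equivalent.

(i) There are $\mathcal Q$ and $Z$ satisfying **(A0)** with $r=\infty$ and **(A1)** such that $a_n^{-1}(m_n-m)$ has a non-degenerate limit law.

(ii) $a_n\sim\kappa n^{-\rho}$ for some $\kappa>0$ and $\rho\in\mathcal R$.

In particular, logarithmic corrections such as $n^{-1/6}\log n$ do not occur.

**Remark 10** (Finite smoothness). Theorem 4 shows how rates disappear as smoothness increases. The interval $[0,1/(2r-2)]$ is always available, through curves like those of [Sch19]. The other exponents are as follows.

| Smoothness | Exponents above $1/(2r-2)$ |
|---|---|
| $1<r\le2$ | none |
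| $2<r\le4$ | $1/2$ |
| $4<r\le6$ | $1/2$ and $1/6$ |
| $6<r\le\infty$ | $1/2$, $1/6$, and all rationals up to $1/10$ |

For surfaces, the new rates come with explicit limits. For integers $0<c<b<N$, let
$$P(x,y)=(y^b-x^{b+1})^2+(x^{N-c}y^c)^2,\qquad L=2(N+c/b).\tag{4}$$

**Corollary 11.** Let $\mathcal Q\subseteq\mathbb R^3$ be given by (2), (3), and (4). Let $Z$ have expectation $0$ and non-singular covariance, and let $Y$ be centered normal with the variance of $\langle Z,e_1\rangle$. Put
$$T:=\operatorname{sgn}(Y)\left(\frac{|Y|}{\varepsilon L}\right)^{1/(L-1)}.$$
Then $n^{1/(2L-2)}(m_n-m)$ converges in distribution to $Te_1$ if $b$ is odd, and to $\max(T,0)\,e_1$ if $b$ is even.

**Remark 12** (On Corollary 11). For odd $b$, the limit is a signed power of a normal variable, as for the curves of [Sch19], but the surface is analytic. For even $b$, the valley is a cusp and leaves $m$ on one side only. The limit then has an atom of mass $1/2$ at the origin, although $\mathcal Q$ has neither boundary nor corners. The first case is $(N,b,c)=(3,2,1)$, with rate $n^{-1/12}$.

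**Remark 13** (Singular limits). In Proposition 2, suppose that $L$ is not an even integer. Then the limit law is concentrated on a proper algebraic cone in the tangent space. The new rates are therefore necessarily anisotropic, and rotationally symmetric examples cannot reveal them.

## 4 Proofs

We write $f\asymp g$ if each function is at most a constant multiple of the other.

We use standard facts on semialgebraic sets [BCR98]. Minima over semialgebraic families of compact sets are semialgebraic, and minimizers can be chosen semialgebraically. A semialgebraic function of $s>0$ is given near $0$ by a convergent Puiseux series, so it has a limit at $0$ if it is bounded.

Consequently, for $P\in\mathcal P_k$, the number $L=L(P)$ is rational, and there are a Puiseux curve $\gamma$, a unit vector $v$, and $\kappa_0>0$ such that, as $s\searrow0$,
$$\|\gamma(s)\|=s,\qquad \gamma(s)/s\to v,\qquad P(\gamma(s))=\min_{\|x\|=s}P(x)\sim\kappa_0s^L.\tag{5}$$

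### 4.1 Lemma 1

Let $\xi_n:=\bar Z_n-\mu$. Fix a small closed ball $U$ around $0$ on which $\|q(x)-m\|\asymp\|x\|$. Since $\mathcal Q$ is closed and $m$ is unique, $m_n\to m$ whenever $\xi_n\to0$. For small $\xi_n$ we therefore have $m_n=q(x_n)$, where $x_n$ minimizes
$$F_n(x):=F(x)-\langle\xi_n,q(x)-m\rangle$$
over $U$. From $F_n(0)=0$ and $F\ge0$ we obtain
$$F(x_n)\le C\|\xi_n\|\|x_n\|,\qquad F_n(x_n)\ge-C\|\xi_n\|\|x_n\|.\tag{6}$$

If $\lambda>L$, the first inequality gives $\|x_n\|^{\lambda-1}=O_{\mathbb P}(n^{-1/2})$. Hence $\rho\ge1/(2\lambda-2)$. This is the usual rate argument for M-estimators.

Now let $1<\lambda<L$. There are nonzero points $z_j\to0$ with $F(z_j)\le\|z_j\|^\lambda$, and we may assume $z_j/\|z_j\|\to v$. Put $n_j:=\lfloor\|z_j\|^{-2(\lambda-1)}\rfloor$, so that $F(z_j)\le n_j^{-1/2}\|z_j\|$. By the central limit theorem,
$$\frac{\sqrt{n_j}\,\langle\xi_{n_j},q(z_j)-m\rangle}{\|z_j\|}\to\mathcal N(0,v^\top\Sigma v),$$
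and the variance is positive by **(A1)**.

Thus, for a large constant $R$ and all large $j$, the following holds with probability bounded away from zero: the left side exceeds $2$, and $\sqrt{n_j}\|\xi_{n_j}\|\le R$. On this event, $F_{n_j}(x_{n_j})\le F_{n_j}(z_j)\le-n_j^{-1/2}\|z_j\|$. The second inequality in (6) yields
$$\|x_{n_j}\|\ge\frac{\|z_j\|}{CR}\asymp n_j^{-1/(2\lambda-2)}.$$
Hence $\rho\le1/(2\lambda-2)$. Letting $\lambda\to L$ proves the claim, also for $L=\infty$. ∎

### 4.2 Proposition 2

We may assume $L<r<\infty$. By Taylor's theorem, $F=P+O(\|x\|^r)$ for a polynomial $P$. Since $F\ge\|x\|^\lambda$ near $0$ for some $\lambda<r$, we have $P/F\to1$. Hence $P\in\mathcal P_k$ and $L=L(P)\in\mathcal L_k$. From now on, $P$ may be any polynomial with $F-P=o(\|x\|^L)$. By (5), after shrinking $U$, both $F$ and $P$ are at least $\kappa\|x\|^L$ on $U$, for some $\kappa>0$.

For $a>0$ and $w\in\mathbb R^k$, define
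$$h_a(w):=\max_{u\in U/a}\left(\langle w,u\rangle-a^{-L}P(au)\right).\tag{7}$$
This function is convex and nonnegative, with $h_a(0)=0$. Every maximizer satisfies $\kappa\|u\|^{L-1}\le\|w\|$. For fixed $w$, the function $a\mapsto h_a(w)$ is therefore bounded. It is semialgebraic because $L$ is rational, so it has a limit $h(w)$ as $a\searrow0$. By convexity, $h_a\to h$ locally uniformly, and $h$ is differentiable almost everywhere [Roc70, Theorems 10.8 and 25.5].

By Skorokhod's representation, we may assume that $\sqrt n\,\xi_n$ converges almost surely. Then $G_n:=\sqrt n\,J^\top\xi_n\to G$. Let $a=n^{-\rho}$, so that $a^{L-1}=n^{-1/2}$. By (6), the sequence $u_n:=x_n/a$ is bounded. Uniformly for bounded $u$,
$$-a^{-L}F_n(au)=\langle G_n,u\rangle-a^{-L}P(au)+o(1).$$
So $u_n$ attains the maximum defining $h_a(G_n)$ up to $o(1)$. For every $w$ it follows that
$$h_a(w)\ge\langle w,u_n\rangle-a^{-L}P(au_n)\ge h_a(G_n)+\langle w-G_n,u_n\rangle-o(1).$$
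Hence each cluster point of $(u_n)$ is a subgradient of $h$ at $G$. As $G$ has a density, $u_n\to\nabla h(G)$ almost surely. Finally, $n^\rho(m_n-m)=Ju_n+o(1)$.

If the limit were a point mass, $h$ would be affine, and $h\ge0=h(0)$ would force $h=0$. But inserting $u=\gamma(a)/a$ from (5) into (7) gives $h(w)\ge\langle w,v\rangle-\kappa_0$ for all $w$. ∎

### 4.3 Proposition 3

The origin has the unique nearest point $e_0$ in $\mathcal Q_H$. In the chart $v=(\sqrt{1-\|x\|^2},x)$ we have $F=\varepsilon H$ and $1-v_0=\|x\|^2/(1+v_0)$.

Let $L=L(P)$ with $P\in\mathcal P_k$. For large $C$, the function (3) is positive except at $e_0$. It equals $P(x)+o(\|x\|^L)$, so the contact order is $L$ by (5). The hypersurface is analytic and tends to $\mathbb S^k$ in $\mathcal C^2$ as $\varepsilon\to0$. It is therefore strictly convex for small $\varepsilon$.

For $r\le L<\infty$, take $H=(1-v_0)^{L/2}$. This function is of class $\mathcal H^r$ because $\|x\|^L$ is. For $L=\infty$, take $H=\exp(-1/(1-v_0))$.

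In all cases, put $R:=\sqrt{1+2\varepsilon H}$ and let $V$ have density proportional to $1/R$ on $\mathbb S^k$. Then $Z=R(V)V$ has expectation $0$. Its support $\mathcal Q_H$ lies in no hyperplane, so its covariance is non-singular. ∎

### 4.4 Theorem 4

*The gaps.* Let $P\in\mathcal P_k$. If its Hessian at $0$ is positive definite, then $L(P)=2$. Otherwise, the splitting lemma (the Morse lemma with parameters) gives smooth local coordinates $(x,y)$, with at least one $x$-variable, in which
$$P=\|y\|^2+S(x),\qquad S(x)=O(\|x\|^3).$$
Let $S_j$ be the homogeneous Taylor term of $S$ of degree $j$. Since $S\ge0$, we have $S_3=0$ and $S_4\ge0$. If $S_4$ is positive definite, then $L(P)=4$.

Otherwise $S_4(v)=0$ for some $v\ne0$. Then $S(tv)=S_5(v)t^5+O(t^6)$ is nonnegative for both signs of $t$, so $S_5(v)=0$. Hence $L(P)\ge6$, and $L(P)$ is rational by (5).

*All other values occur.* An even integer $L$ is attained by $(x^{L/2})^2$. Any other rational $L>6$ has the form $L=2(N+c/b)$ with integers $N\ge3$ and $0<c<b$.

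Call a finite set $E\subseteq\mathbb N$ a *chain* if it contains $1$, $b$, and $c$, and if every $j\in E\setminus\{1\}$ is a sum of at most $N-1$ smaller elements of $E$, with repetitions allowed. For example, $\{1,\dots,b\}$ is a chain. For each $j\in E\setminus\{1\}$, fix such a sum $j=j_1+\dots+j_l$ and put $M_j(u):=u_{j_1}\cdots u_{j_l}$. In the $|E|+2$ variables $\zeta=(x,(y_j)_{j\in E},z)$, define
$$P:=(\|y\|^2+z^2-x^2)^2+\sum_{j\in E\setminus\{1\}}\Big(x^{N-2}y_j-x^{N-1}M_j(y/x)\Big)^2+(y_b-x^2)^2+(x^{N-1}y_c)^2.\tag{8}$$
This is a polynomial because $\deg M_j\le N-1$. On the curve
$$x=t^b,\qquad y_j=xt^j,\qquad z=x\sqrt{1-\textstyle\sum_{j\in E}t^{2j}},$$
all squares but the last vanish. There $P=|x|^L$ and $\|\zeta\|=\sqrt2\,|x|$.

It remains to show that $P\ge\kappa\|\zeta\|^L$ near $0$ for some $\kappa>0$. Suppose instead that $P=o(\|\zeta\|^L)$ along a sequence of nonzero points $\zeta\to0$. The first square gives $\|\zeta\|\asymp|x|$, so $u:=y/x$ is bounded. The squares in the sum give
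$$u_j-M_j(u)=o(|x|^{1+c/b})=o(|x|).$$
By induction on $j$, we get $u_j=u_1^j+o(|x|)$ for all $j\in E$. The next square gives $u_b=x+o(|x|)$. Hence $|u_1|\sim|x|^{1/b}$ and, as $c<b$, also $|u_c|\sim|x|^{c/b}$. The last square is then $x^{2N}u_c^2\sim|x|^L$, a contradiction. Thus $P\in\mathcal P_{|E|+2}$ and $L(P)=L$.

The statements about rates follow from Lemma 1 and Propositions 2 and 3. ∎

### 4.5 Theorem 6

Let $\mathbb K$ be the algebraically closed field of complex Puiseux series in one variable, and let $\operatorname{ord}$ denote the lowest exponent of a series. Let $\tau$ be the automorphism of $\mathbb K$ that multiplies the term with exponent $a$ by $\exp(2\pi\mathrm ia)$. It fixes all ordinary power series.

**(i)** A nonnegative polynomial in one variable vanishes to even order.

**(ii)** *The listed values occur.* Even values are attained by $x^L+y^2$. For the polynomial (4), we have $P=|x|^L$ on the curve $(t^b,t^{b+1})$.

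Suppose that $P=O(\|\zeta\|^L)$ along a sequence of nonzero points $\zeta=(x,y)\to0$. Since $L/2>b+1$, we have $y^b-x^{b+1}=o(\|\zeta\|^{b+1})$. This yields, in turn,
$$y=o(|x|),\qquad y^b\sim x^{b+1},\qquad P\ge(1+o(1))|x|^L.\tag{9}$$
Hence $P\in\mathcal P_2$ and $L(P)=L$.

*No other values occur.* We use real truncations of Puiseux roots, as in [Kuo74]. Let $P\in\mathcal P_2$ and $L=L(P)$. The lowest degree $\nu$ of a term of $P$ is even, and $L\ge\nu$. So we may assume $L>\nu$.

Rotate so that $y^\nu$ has a nonzero coefficient in $P$. The curve (5) is then not tangent to the $y$-axis. After replacing $x$ by $-x$ if necessary, it is the graph $y=\phi(x)$, $x>0$, of a real Puiseux series of order at least $1$. By Weierstrass preparation and Puiseux's theorem,
$$P(x,y)=W(x,y)\prod_{j=1}^\nu\big(y-\eta_j(x)\big),\qquad W(0,0)\ne0,\quad\operatorname{ord}\eta_j\ge1.$$
The coefficients of the product, as a polynomial in $y$, are real power series in $x$. The set of roots $\eta_j$ is therefore invariant under $\tau$ and under complex conjugation of coefficients. By (5),
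$$L=\sum_{j=1}^\nu\operatorname{ord}(\phi-\eta_j).\tag{10}$$

Let $\delta$ be the largest summand, and let $\phi_0$ be the finite sum of the terms of $\phi$ with exponent below $\delta$. For each real $z$, the series $\phi_0+zx^\delta$ differs from $\phi$ only in orders at least $\delta$. Thus
$$\operatorname{ord}(\phi_0+zx^\delta-\eta_j)\ge\operatorname{ord}(\phi-\eta_j)\qquad\text{for all }j.\tag{11}$$
The left sides sum to at most $L$, because $P\ge\kappa|x|^L$ at real points near $0$. So equality holds in (11) for all $j$ and all real $z$.

Let $b$ be the least common denominator of the exponents in $\phi_0$, with $b=1$ if $\phi_0=0$. Then $\phi_0(t^b)$ is a real polynomial in $t$. By the case $z=0$, the polynomial $t\mapsto P(t^b,\phi_0(t^b))$ vanishes to order $bL$. It is nonnegative on both sides of $0$, so $bL$ is even. Hence $L/2=N+c/b$ with integers $N$ and $0\le c<b$. If $b=1$, we are done.

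Suppose $b>1$. A root with $\operatorname{ord}(\phi-\eta_j)=\delta$ has the form $\phi_0+z_jx^\delta+\cdots$. The coefficient $z_j$ is not real, since otherwise $z=z_j$ would make (11) strict. Complex conjugation thus gives a second root that agrees with $\phi_0$ below order $\delta$. The series $\tau^l\phi_0$, $0\le l<b$, are distinct. Applying these powers of $\tau$ to the two roots therefore produces $2b$ distinct roots.

Every non-integer exponent of $\phi_0$ is at least $1+1/b$, and there is at least one such exponent. Hence $\delta>1+1/b$ and $\operatorname{ord}(\tau^l\phi_0-\phi_0)\ge1+1/b$. Each of the $2b$ roots contributes at least $1+1/b$ to (10). Thus $L/2\ge b+1$, which means $b<N$.

**(iii)** *Upper bound.* We use (8) with a short chain, obtained from Horner's scheme in base $D:=N-1$. For $a\in\{b,c\}$, put $s_a:=\lfloor\log_Da\rfloor$ and $a_j:=\lfloor a/D^j\rfloor$. Let $E$ consist of $1$, the numbers $a_j$ for $0\le j\le s_a$, and the numbers $Da_j$ for $1\le j\le s_a$.

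The number $a_{s_a}$ is a sum of fewer than $D$ ones. The number $Da_j$ is a sum of $D$ copies of $a_j$. The number $a_{j-1}$ either equals $Da_j$ or is the sum of $Da_j$ and at most $D-1$ ones. So $E$ is a chain, and $|E|+2\le4\log_Db+5$.

*Lower bound.* Let $P\in\mathcal P_k$ with $L(P)=L$. By (5), terms of degree above $L$ can be deleted without changing $L(P)$. We may thus assume $\deg P\le2N+1$. The curve $\gamma(s)$ in (5), together with its Lagrange multiplier, defines a point of
$$X:=\Big\{(x,\lambda)\in\mathbb K^{k+1}:\ \nabla P(x)=\lambda x,\ \ \textstyle\sum_ix_i^2=s^2\Big\}.$$
By Bézout's inequality [Ful98, Example 12.3.1], the number of irreducible components of $X$ is at most the product of the degrees of the equations, hence at most $2(2N)^k$. On each component, $dP=\lambda\sum_ix_i\,dx_i=0$, so $P$ is constant there. Thus $P$ takes at most $2(2N)^k$ values on $X$.

The set of these values is invariant under $\tau$ and contains $P(\gamma(s))=\kappa_0s^L+\cdots$. The images of this series under powers of $\tau$ have leading coefficients $\kappa_0\exp(2\pi\mathrm ilL)$, $l\in\mathbb Z$. The number of distinct such coefficients is the denominator of $L$, which is at least $b/2$. Therefore $b\le4(2N)^k\le(2N)^{k+1}$. ∎

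### 4.6 Theorem 8

The set $\mathcal V_{k,p}$ is a compact analytic manifold, locally parametrized by $v\mapsto v^{\otimes p}$. Up to an additive constant, $F$ is the function $v\mapsto-\mathbb E\langle v,V\rangle^p$.

The inner product of $Z$ with a nonzero tangent vector at $v^{\otimes p}$ is $p\langle v,V\rangle^{p-1}\langle t,V\rangle$ for some nonzero $t\perp v$. This is not almost surely constant, so **(A1)** holds. Since $F$ is analytic with an isolated zero, $L<\infty$ by Łojasiewicz's inequality. Thus $\rho\in\mathcal R$ by Theorem 4.

For $p=1$, uniqueness means $\mathbb EV\neq0$. For $p=2$, it means that the largest eigenvalue of $\mathbb E[VV^\top]$ is simple. In both cases the Hessian of $F$ is positive definite, so $\rho=1/2$. Densities proportional to $1+\delta v_0^p$ with small $\delta>0$ are examples.

Now let $p\ge3$ and $L\in\bigcup_k\mathcal L_k$. We encode $L$ in a system of quadrics, the quadrics in a form of degree $p$, and the form in a density. Encoding quadrics in a cubic form on a sphere is an idea known from hardness proofs [Nes03]. Here the encoding must also preserve the contact order and give a unique maximizer.

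*Step 1: quadrics.* By Section 4.4, $L=L(P)$ for a sum of squares $P=\sum_ig_i^2\in\mathcal P_j$, for some $j$. Write $g_i=\sum_\alpha g_{i,\alpha}x^\alpha$, and fix an integer $K\ge\max(L,\max_i\deg g_i)$. Let $\mathbb R^\ell$ have coordinates $w_\alpha$ indexed by $\alpha\in\mathbb N_0^j$ with $|\alpha|\le K$. Set $w_\alpha:=0$ for $|\alpha|>K$. Consider the quadratic forms
$$w_\alpha w_\beta-w_0w_{\alpha+\beta}\quad(1\le|\alpha|,|\beta|\le K),\qquad\qquad w_0\sum_\alpha g_{i,\alpha}w_\alpha .$$
List them as $w^\top B_lw$ with symmetric matrices $B_l$, and put $S(w):=\sum_l(w^\top B_lw)^2$.

If $S(w)=0$, then $w_\alpha^2=w_0w_{2\alpha}$ for $\alpha\ne0$. Downward induction on $|\alpha|$ gives $w_\alpha=0$ for all $\alpha\neq0$. So the only zeros of $S$ on the unit sphere are $\pm e_0$.

In the chart $w_0=1$, use the coordinates $x=(w_\alpha)_{|\alpha|=1}$ and $y_\alpha=w_\alpha-x^\alpha$ for $2\le|\alpha|\le K$. The forms with $|\beta|=1$ generate an ideal that contains every $y_\alpha$ and every monomial in $x$ of degree $K+1$. Modulo the $y_\alpha$, each of our forms is zero, a monomial of degree above $K$, or one of the $g_i$. So the forms generate the same ideal as the $y_\alpha$, the monomials of degree $K+1$, and the $g_i$. Hence, near the origin,
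$$S\asymp\|y\|^2+\|x\|^{2K+2}+P(x)\asymp\|y\|^2+P(x).$$
By homogeneity, the restriction of $S$ to the unit sphere has exponent $L$ at $e_0$.

*Step 2: one form of degree $p$.* Let $\mathbb S^k$ be the unit sphere of the symmetric $\ell\times\ell$ matrices with the Frobenius norm. For $\varepsilon>0$, define
$$T(A):=\operatorname{tr}(A^p)-\varepsilon\,(\operatorname{tr}A)^{p-2}\sum_l\big(\operatorname{tr}(B_lA)\big)^2 .$$
The squared eigenvalues of $A\in\mathbb S^k$ sum to $1$. Since $p\ge3$, it follows that $\operatorname{tr}(A^p)\le1$. Equality holds exactly on $M:=\{ww^\top:\|w\|=1\}$ for odd $p$, and on $M\cup-M$ for even $p$. For even $p$ we identify $A$ with $-A$, as $\mathcal V_{k,p}$ does.

Near $M$ the largest eigenvalue is simple, and we can write
$$A=\sqrt{1-\|A'\|^2}\;ww^\top+A',\qquad\|w\|=1,\quad A'w=0.$$
Locally, $A$ and $(w,A')$ are smooth functions of each other. We have
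$$1-\operatorname{tr}(A^p)=\tfrac p2\|A'\|^2+O(\|A'\|^3),$$
$$\operatorname{tr}A=1+O(\|A'\|),\qquad \operatorname{tr}(B_lA)=w^\top B_lw+O(\|A'\|).$$
So there is an open neighborhood of $M$, independent of $\varepsilon$, on which
$$1-T(A)\asymp\|A'\|^2+S(w),\tag{12}$$
with constants depending on $\varepsilon$. Outside this neighborhood, $\operatorname{tr}(A^p)$ is bounded away from $1$, so $T<1$ there if $\varepsilon$ is small.

Thus $A_0:=e_0e_0^\top$ is the unique maximizer of $T$. Near it, $\|A-A_0\|\asymp\|A'\|+\|w-e_0\|$. By (12), Step 1, and $L\ge2$, the function $1-T$ has exponent $L$ at $A_0$.

*Step 3: a density.* Let $\sigma$ be the uniform distribution on $\mathbb S^k$. On the space of forms of degree $p$, consider the linear map
$$g\mapsto\int\langle\,\cdot\,,v\rangle^p\,g(v)\,d\sigma(v).$$
The $p$-th powers of linear forms span this space. An element of the kernel is therefore orthogonal to itself in $L^2(\sigma)$, and so is zero. Hence the map is bijective, and some $g$ has image $T$.

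For small $\delta>0$, let $V$ have density proportional to $1+\delta g$. By rotation invariance of $\sigma$, there are constants $C_1$ and $C_2>0$ such that $\mathbb E\langle A,V\rangle^p=C_1+C_2T(A)$ on $\mathbb S^k$. The extrinsic mean is thus unique, and $F=C_2(1-T)$ has exponent $L$. Lemma 1 completes the proof. ∎

### 4.7 Corollary 9

Statement (ii) implies (i) by Theorem 4.

Assume (i). Then $\rho\ge\beta>0$, so $\rho\in\mathcal R$. By Proposition 2, $n^\rho(m_n-m)$ has a non-degenerate limit $W$. As both normalizations give non-degenerate limits, the sequence $a_nn^\rho$ is bounded away from $0$ and $\infty$. Two different cluster points would imply that $\|W\|$ and $\theta\|W\|$ have the same law for some $\theta\in(0,1)$, which forces $W=0$. So $a_nn^\rho$ converges. ∎

### 4.8 Corollary 11

We compute $h$ from (7) with the polynomial $\varepsilon P$. Let $I=\mathbb R$ for odd $b$ and $I=[0,\infty)$ for even $b$. Points of the curve $(t^b,t^{b+1})$ give
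$$h(w)\ge\max_{s\in I}\big(w_1s-\varepsilon|s|^L\big).$$

For the reverse inequality, take maximizers $u_a$ in (7) that converge to some $u$ along a sequence $a\to0$. If $u=0$, then $h(w)\le0$, and we are done. Otherwise $P(au_a)=O(\|au_a\|^L)$. Then (9) gives $u_2=0$, $u_1\in I$, and $\liminf a^{-L}P(au_a)\ge|u_1|^L$. So equality holds.

It follows that $\nabla h(w)=(s,0)$, where $s$ is the unique maximizer over $I$. Since $Jx=(0,x)$, the variable $G_1$ has the law of $Y$, and Proposition 2 gives the claim. ∎

### 4.9 Remark 13

Use the notation of Section 4.2. Let $P_\nu$ be the lowest nonzero homogeneous part of $P$. Its degree $\nu$ is even, so $\nu<L$. By (6), $F(au_n)=O(a^L)$. On the other hand, $a^{-\nu}F(au_n)=P_\nu(u_n)+o(1)$. Hence $P_\nu(\nabla h(G))=0$ almost surely. ∎
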